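\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE Half-exponential rates for the self-consistent\\[4pt]
variable bandwidth kernel density estimator}

\bigskip\bigskip
\textbf{Abstract}
\end{center}

We study the square root law density estimator on the line that serves as its own pilot. It has one bandwidth sequence $h$ and no clipping. If the density behaves like a power at each end of its support, with any unbounded tail heavier than $|x|^{-4}$, the estimator is asymptotically normal at the rate $n^{-4/9}$. It then has the bias of the clipped plug-in estimator and a strictly smaller variance. For the normal density and other light tailed densities, the bias is $h^2$ divided by a factor that grows half-exponentially in $\log(1/h)$. No expression built from powers, logarithms and exponentials has the order of this bias.

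\section{Introduction}

Let $X_1,X_2,\dots$ be independent real observations with density $f$. Let $K$ be a symmetric probability kernel and write $K_s(x)=s^{-1}K(x/s)$. The classical estimator $n^{-1}\sum_iK_h(t-X_i)$ has bias of order $h^2$ and converges at the rate $n^{-2/5}$. The square root law of Abramson \cite{Ab} aims at a bias of order $h^4$. In the form considered by Hall and Marron \cite{HM} it reads
\begin{equation}\label{ideal}
f_{HM}(t)=\frac1{nh}\sum_{i=1}^n f^{1/2}(X_i)K\Big(\frac{t-X_i}{h}f^{1/2}(X_i)\Big).
\end{equation}
Remote observations receive very wide kernels in (\ref{ideal}), and these can spoil the estimate at $t$. Terrell and Scott \cite{TS} found that for normal data the bias has order $(h/\log h)^2$. Hall, Hu and Marron \cite{HHM} restored the order $h^4$ by truncating the kernels, and McKay \cite{Mc} did so by clipping $f$ away from zero.

In practice $f$ must also be replaced by a pilot estimate. Gin\'e and Sang \cite{GS1,GS2} obtained uniform rates with a classical pilot that has its own, smaller, bandwidth. Nakarmi and Sang \cite{NS} proved the central limit theorem for the clipped estimator of this type. In dimension one, above the clipping level, their limiting variance is
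\begin{equation}\label{NSvar}
f^{3/2}(t)\int(K+L/2)^2,\qquad L(x)=K(x)+xK'(x).
\end{equation}

The evidence that clipping is needed concerns the ideal estimator (\ref{ideal}), whose bandwidths do not react to the estimate. Suppose instead that the estimator is its own pilot:
\begin{equation}\label{self}
\hat f(x)=\frac1{nh}\sum_{i=1}^n\hat f^{1/2}(X_i)K\Big(\frac{x-X_i}{h}\hat f^{1/2}(X_i)\Big),\qquad \hat f(X_i)>0\ \text{ for all }i.
\end{equation}
Now a wide kernel raises the estimate in the tail, and this narrows the other kernels there. \emph{Does the estimator clip itself?} Fixed point equations such as (\ref{self}) were proposed and tried numerically by Klebanov \cite{Kl}. We know of no earlier asymptotic theory for their solutions, which need not be unique.

We show that the answer is yes when $f$ vanishes like a power at the ends of a bounded support, although (\ref{ideal}) can fail there. Every solution of (\ref{self}) then satisfies a central limit theorem with the bias in \cite{NS} and a variance strictly below (\ref{NSvar}). The same holds for heavy tails such as the Cauchy.

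For light tails the answer is no, and the remaining bias has an unusual order. Let $\exp_k$ and $\log_k$ denote $k$-fold iterates and put
\begin{equation}\label{AB}
A_k(x)=\exp_k(2\log_kx),\qquad B_k(x)=\exp_{k+1}(\tfrac12\log_kx).
\end{equation}
As $x\to\infty$ these functions form two chains,
\[
x^2=A_1\ll e^{(\log x)^2}=A_2\ll\cdots\qquad\cdots\ll B_2=e^{e^{\sqrt{\log x}}}\ll B_1=e^{\sqrt x}.
\]
Growth that lies above every $A_k$ and below every $B_k$ will be called \emph{half-exponential}. It is the growth of the continuous increasing solutions of $H(H(x))=e^x$, an equation studied by Kneser \cite{Kn}. We prove that for normal data the bias of every solution of (\ref{self}) is $h^2/H_n$, with $H_n$ half-exponential in $\log(1/h)$.

The mechanism is roughly as follows. In suitable units, let $S(w)$ be the bandwidth at depth $w$ in the tail, where the density is $e^{-w}$. The estimate at depth $w$ comes mainly from the shallowest observations whose kernels reach that far. Their depth $v$ satisfies $S(v)\approx w$, and their mass is about $e^{-v}$. The square root law then gives $S(S(v))\approx e^{v/2}$.

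Section \ref{prelim} bounds the solutions of (\ref{self}) and splits them into a local part and a remote part. Section \ref{bias} evaluates the bias caused by the remote part. Section \ref{var} compares the variances. The central limit theorems are in Section \ref{clt}, and Section \ref{rates} gives the resulting rates and some examples.

\section{Preliminary decomposition}\label{prelim}

The following assumptions hold throughout.
\begin{itemize}
\item $K\in C^4(\R)$ is an even probability density, positive exactly on $(-1,1)$ and nonincreasing on $[0,\infty)$.
\item $h=h_n\to0$ and $nh^4\ge1$.
\item The point $t$ is fixed. For some $\rho>0$, $f$ is positive and $C^4$ on a neighborhood of $[t-3\rho,t+3\rho]$. We put $J=[t-\rho,t+\rho]$.
\end{itemize}
The positive constants $c,C$, and those implicit in $\asymp$, never depend on $n$, the sample or the choice of solution. We write $P$ for the law of $X_1$, $P_n$ for the empirical measure, and $I(x,r)=[x-r,x+r]$. The nonnegative functions $K$ and $-xK'$ both integrate to one, and they overlap. Hence
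\begin{equation}\label{kappa}
\int L=0,\qquad \kappa:=\frac12\int|L|=\int L_+<1.
\end{equation}

Equation (\ref{self}) always has a solution. Indeed, its right side defines a continuous map of the vector $(\hat f(X_i))_{i\le n}$ that sends the cube $[K(0)^2/(nh)^2,K(0)^2/h^2]^n$ into itself, so Brouwer's theorem applies. The almost sure bounds below hold for all solutions at once. In distributional statements, $\hat f$ is any measurable choice of solution.

Put $s=h\hat f^{-1/2}\in(0,\infty]$, $G=s^{-2}$ and $\mu=P_n/h^2$. Then (\ref{self}) becomes
\begin{equation}\label{G}
s(x)^{-2}=G(x)=\int K_{s(y)}(x-y)\,\mu(dy).
\end{equation}
This equation is preserved if positions and bandwidths are multiplied by a constant and masses are divided by it. Let $G_r(x)$ be the part of the integral over $\{y:s(y)\ge r\}$.

The first proposition holds for arbitrary data. The choice of a point in (c), and the later use of a rescaled limit equation, are standard devices in nonlinear elliptic problems; see \cite{PQS}.

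\begin{proposition}\label{det}
There are constants $c,C$ and $M\ge1$, depending only on $K$, with the following properties.
\begin{enumerate}
\item[(a)] If $E\cup\{x\}$ has diameter at most $r$ and $s\ge2r$ on $E$, then
\[
\int_EK_{s(y)}(x-y)\,\mu(dy)\ge c\,\mu(E)^2,\qquad\text{and so}\quad s(x)\le C/\mu(E).
\]
\item[(b)] $G_r\le Cr^{-2}$ and $|G_r'|\le Cr^{-3}$ on $\R$, for all $r>0$.
\item[(c)] $s(x)\,\mu(I(x,Ms(x)))\ge c$ whenever $s(x)<\infty$.
\item[(d)] For each $\Lambda$ there is $\eta\in(0,1/2]$ such that $r\mu(I(x,2r))\le\Lambda$ implies
\[
\eta r\le s(x)\le 3r+C/\mu(I(x,\eta r)).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We may assume $\mu(E)>0$. Let $y_0$ be an atom in $E$ with the largest bandwidth $s_0$. At each point of $E\cup\{x\}$, the atoms in $E$ contribute at least $K(1/2)\mu(E)/s_0$ to $G$. Since $G(y_0)=s_0^{-2}$, this gives $1/s_0\ge K(1/2)\mu(E)$. Insert this into the bound at $x$.

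(b) Apply (a) with $x\in E$. It shows that in any interval of length $r/2$, the set $\{s\ge r\}$ has mass at most $C/r$. The atoms with $r\le s<2r$ that contribute at $x$ lie in $I(x,2r)$. They therefore contribute at most $Cr^{-2}$ to $G(x)$ and $Cr^{-3}$ to $|G'(x)|$. Now sum over $r,2r,4r,\dots$.

(c) By (b), we can fix $N\ge1$ with $G_{Nr}\le r^{-2}/2$ for all $r$. Let $x'$ minimize $s(y)+|y-x|/(2N)$, and put $s'=s(x')\le s(x)$. Minimality gives $s\ge s'/2$ on $I=I(x',Ns')$, and also $I\subset I(x,2Ns(x))$. An atom outside $I$ contributes at $x'$ only if its bandwidth exceeds $Ns'$. Thus
\[
s'^{-2}\le\tfrac12s'^{-2}+2K(0)\mu(I)/s',
\]
and (c) follows with $M=2N$.

(d) By scaling, take $x=0$ and $r=1$. For $|y|\le3/2$, either $Ms(y)>1/2$, or (c) gives $s(y)\ge c/\Lambda$. Hence $s\ge\varepsilon:=\min(1/(2M),c/\Lambda)$ on $[-3/2,3/2]$, and consequently $G=G_\varepsilon$ on $[-1,1]$. By (b) we can choose $\eta\le\varepsilon$ so that $|G-G(0)|\le1/8$ on $[-\eta,\eta]$. If $s(0)>3$, then $G\le1/4$, that is $s\ge2$, on this interval. Apply (a) with $E=[-\eta,\eta]$.
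\end{proof}

Almost surely, for all large $n$,
\begin{equation}\label{emp}
|P_n(I)-P(I)|\le\frac{P(I)+h^{7/2}}{\log n}\qquad\text{for all intervals }I.
\end{equation}
To see this, it suffices to treat, with half the tolerance, the $O(n^2)$ intervals whose endpoints are quantiles of orders $j/n$. Since $h^{7/2}\ge n^{-7/8}$, Bernstein's inequality bounds each failure probability by $2\exp(-cn^{1/8}/\log^2n)$, and the Borel--Cantelli lemma applies. From now on we assume that $n$ is large and that (\ref{emp}) holds.

Call a family of pairs $(x,r)$, which may depend on $n$, \emph{balanced} if $r\le h^{-3/2}$ and, for each fixed $\eta\in(0,2]$, $P(I(x,\eta r))\asymp h^2/r$ uniformly over the family. By (\ref{emp}) and Proposition \ref{det}(d),
\begin{equation}\label{bal}
s(x)\asymp r\qquad\text{uniformly over a balanced family.}
\end{equation}
In particular $s\asymp h$ on $I(t,2\rho)$. So an observation that contributes at a point of $J$ either lies in $I(t,2\rho)$ and has bandwidth of order $h$, or has bandwidth at least $\rho$. Define the \emph{remote part} of $\hat f$ by
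\[
R_n(x)=h^2G_\rho(x)=\frac1n\sum_{i:\,s(X_i)\ge\rho}K_{s(X_i)}(x-X_i).
\]
By Proposition \ref{det}(b), whatever the tails of $f$ are,
\begin{equation}\label{univ}
R_n+|R_n'|\le Ch^2\quad\text{and}\quad|\hat f'|\le C/h\qquad\text{on }J.
\end{equation}

\begin{proposition}\label{cons}
Almost surely, $\sup_{|x-t|\le\rho/2}|\hat f(x)-f(x)|\to0$.
\end{proposition}

\begin{proof}
Take any $x_n\in I(t,\rho/2)$, and put $b_n=hf^{-1/2}(x_n)$ and $g_n(u)=\hat f(x_n+b_nu)/f(x_n)$. On intervals that exhaust $\R$, the functions $g_n$ lie between two positive constants and are uniformly Lipschitz. By (\ref{emp}), the image of $P_n/(b_nf(x_n))$ in the coordinate $u$ converges vaguely to Lebesgue measure. The remote part tends to zero by (\ref{univ}). Thus every subsequence of $(g_n)$ has a locally uniform limit point $g$, and
\[
g(u)=\int g^{1/2}(v)K\big(g^{1/2}(v)(u-v)\big)\,dv.
\]
It suffices to show that $g\equiv1$.

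Let $\gamma_0>0$ and $\gamma_1<\infty$ be the infimum and supremum of $g^{1/2}$, and let $q=\gamma_1/\gamma_0$. Since $\partial_\gamma[\gamma K(\gamma w)]=L(\gamma w)$, for $\gamma_0\le\gamma\le\gamma_1$ we have
\[
\gamma_0K(\gamma_1w)\le\gamma K(\gamma w)\le\gamma_0K(\gamma_0w)+\int_{\gamma_0}^{\gamma_1}L_+(\tau w)\,d\tau.
\]
Integration in $w$ gives $1/q\le g\le1+\kappa\log q$. Hence $q^2\le q(1+\kappa\log q)$, which forces $q=1$ and $g\equiv1$.
\end{proof}

\section{Bias}\label{bias}

Put $b=hf^{-1/2}(t)$. Let $\bar f(x)$ be the ideal estimator (\ref{ideal}) at $x$, with the sum restricted to $|x-X_i|\le2b$. This is the truncated estimator of \cite{HHM}. Its mean depends only on $f$ near $x$, and by Proposition 2 of \cite{GS1},
\begin{equation}\label{local}
\E\bar f(x)-f(x)=h^4\beta(x)+o(h^4),\qquad\beta=\frac{(1/f)^{(4)}}{24}\int u^4K(u)\,du,
\end{equation}
uniformly in a neighborhood of $t$. In Section \ref{clt} we show that the bias of $\hat f(t)$ consists of $h^4\beta(t)$ and $R_n(t)$. Here we evaluate $R_n$ under either of two conditions.

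\begin{enumerate}
\item[(P)] $f$ is continuous and positive on an open interval and vanishes outside it. At a finite end $x_0$, $f(x)\asymp|x-x_0|^a$ for some $a>-1$. At an infinite end, $f(x)\asymp|x|^{-a}$ for some $1<a<4$. The two ends may differ in type and exponent.
\item[(E)] $f=e^{-\psi}$ with $\psi\in C^1(\R)$, and $\operatorname{sgn}(x)\psi'(x)\asymp|x|^{a-1}$ as $|x|\to\infty$, for some $a>0$.
\end{enumerate}

\begin{proposition}\label{power}
Under (P), $\sup_J(R_n+|R_n'|)=o(h^4)$ almost surely. If both ends are finite, then almost surely $R_n=0$ for all large $n$.
\end{proposition}

\begin{proof}
On compact subsets of the open interval, $s\asymp h$ by (\ref{bal}).

Consider a finite end, which we may take to be a left end at $0$. For $0<x\le x_1$, with $x_1$ small and fixed, put
\[
x_*=h^{2/(a+2)},\qquad r(x)=h\max(x,x_*)^{-a/2}.
\]
Then $r=x_*$ for $x\le x_*$, and $r\le x$ otherwise. Therefore $P(I(x,\eta r))\asymp r\max(x,x_*)^a=h^2/r$, and the pairs $(x,r(x))$ are balanced. Since $\sup r\to0$, no observation near this end has bandwidth as large as $\rho$.

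At an infinite end, choose $\varepsilon\in(0,1/2)$ with $(1+\varepsilon)(a/2-1)<1$, and let $x_1$ be large and fixed. For $x_1\le|x|\le2h^{-1-\varepsilon}$ put $r(x)=h|x|^{a/2}$. Then $r(x)/|x|\to0$ uniformly, and these pairs are balanced. So the corresponding kernels do not reach $J$. Observations farther out reach $J$ only if $s\ge h^{-1-\varepsilon}$. Proposition \ref{det}(b) now gives $R_n+|R_n'|\le Ch^{4+2\varepsilon}$ on $J$.
\end{proof}

For light tails we use the functions $F_{k,p}(w)=\exp_k(p\log_kw)$, where $k\ge1$, $p>0$ and $w$ is large. They satisfy
\[
F_{k,p}\circ F_{k,q}=F_{k,pq},\quad F_{k+1,p}=\exp\circ F_{k,p}\circ\log,\quad A_k=F_{k,2},\quad B_k=\exp\circ F_{k,1/2}.
\]
Induction on $k$ shows that $F_{k,p}(w)/w\to\infty$ if $p>1$, and hence that $F_{k,p}(w)=o(w)$ if $p<1$. For any fixed $C$ and all large $w$,
\begin{equation}\label{rules}
\begin{aligned}
CF_{k,p}(Cw)&\le F_{k,q}(w)&&\text{if }p<q,\\
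F_{k,q}(w)&\le F_{k+1,p}(w)&&\text{if }p>1,\\
F_{k,q}(\log w)&\le F_{k,p}(w)&&\text{for all }p,q.
\end{aligned}
\end{equation}
The first line follows from the composition rule. The other two follow on applying $\log_k$.

\begin{proposition}\label{half}
Assume (E) and put $H_n=h^2/R_n(t)$. Almost surely, for every $k\ge1$ and all large $n$,
\begin{equation}\label{gap}
A_k(\log(1/h))\le H_n\le B_k(\log(1/h)).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: units.} Put $D=\log(1/h)$ and $\lambda=D^{1-1/a}$, and define the depth of a point by
\[
z(x)=\log\big(h^2\lambda^2/f(x)\big).
\]
The zone $\{-D\le z\le2D\}$ consists of one interval in each tail. On this zone $\psi\asymp D$. Since $\psi(x)\asymp|x|^a$ at infinity, we also have $|x|\asymp D/\lambda$ and $|\psi'|\asymp\lambda$ there.

For fixed $w$, consider the pairs $(x,r)$ with $z(x)\le w$ and $r=hf^{-1/2}(x)=e^{z/2}/\lambda$. They are balanced, because $r|\psi'|$ is bounded on $I(x,2r)$. This is clear when $z\ge-D/2$. When $z<-D/2$, it follows from $r\le h^{1/4}/\lambda$ and $|\psi'|\le C(1+\lambda)$.

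Now multiply positions and bandwidths by $\lambda$ and divide masses by $\lambda$. Write $S$ for the new bandwidth function, and keep the letters $\mu$, $G=S^{-2}$, $z$ and $t$. In these units $\E\mu$ has density $e^{-z}$. On each of the two intervals of the zone, $z$ is a bi-Lipschitz function of position, with constants independent of $n$. All points of the zone are at distance $\asymp D$ from $t$. By (\ref{bal}),
\begin{equation}\label{core}
S\asymp e^{z/2}\quad\text{on }\{z\le w\},\qquad\text{for each fixed }w.
\end{equation}

Let $E_v$ be either of the two intervals on which $v\le z\le v+1$. Then
\begin{equation}\label{mass}
\mu(E_v)\ge ce^{-v},\qquad\mu\{z\ge v\}\le Ce^{-v},\qquad0\le v\le D-1.
\end{equation}
For $\E\mu$ the first bound is immediate. The second follows from $P([x,\infty))\le Cx^{1-a}f(x)$ in the original units, and its analogue on the left. That inequality holds because $-(x^{1-a}f)'\ge cf$ for large $x$. Both bounds pass to $\mu$ by (\ref{emp}), since $h^{3/2}/\lambda=o(e^{-D})$.

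\emph{Step 2: two implications.} For $1\le w\le D-1$ define
\[
\ell(w)=\inf_{z\ge w}S,\qquad u(w)=\sup_{z\le w}S,
\]
so that $\ell\le u$. There is $c_1>0$ such that the sets $\{z\le w/2\}$ and $\{z\ge w\}$ are at least $c_1w$ apart. If $z(y)\ge w$ and $MS(y)<c_1w$, then Proposition \ref{det}(c) and (\ref{mass}) give $S(y)\ge ce^{w/2}$. In all cases, therefore,
\begin{equation}\label{linear}
\ell(w)\ge cw.
\end{equation}
Next, Proposition \ref{det}(a) and (\ref{mass}) give
\begin{equation}\label{reach}
\operatorname{diam}(E_v\cup\{y\})\le\ell(v)/2\quad\Longrightarrow\quad S(y)\le Ce^v.
\end{equation}
We claim that there is $C_1$ such that, for $1\le v\le w/2$ and $w\le D-1$,
\begin{align}
\ell(v)\ge C_1w\quad&\Longrightarrow\quad u(w)\le Ce^v,\label{up}\\
u(v)\le c_1w\quad&\Longrightarrow\quad\ell(w)\ge c\,w^{1/2}e^{v/2}.\label{down}
\end{align}

For (\ref{up}), let $0\le z(y)\le w$ and take $E_v$ in the same tail as $y$. The diameter in (\ref{reach}) is then $O(w)$, so (\ref{reach}) applies if $C_1$ is large. Points with $z<0$ are covered by (\ref{core}).

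For (\ref{down}), let $z(y)\ge w$. By hypothesis, atoms of depth at most $v$ do not reach $y$. An atom that does reach $y$ has bandwidth at least $cw$: by its distance from $y$ if its depth is at most $w/2$, and by (\ref{linear}) otherwise. Hence $G(y)\le Ce^{-v}/w$, as claimed.

\emph{Step 3: superlinear growth.} In this step and the next, ``large $w$'' means $w_0\le w\le D-1$ for some $w_0$ independent of $n$.

Let $z(y)=w$ and $v=(1-\theta)w$, and take $E_v$ in the same tail as $y$. The diameter in (\ref{reach}) is at most $C(\theta w+1)$. By (\ref{linear}), this is at most $\ell(v)/2$ for a small fixed $\theta>0$ and large $w$. Together with (\ref{core}), this gives
\[
u(w)\le Ce^{(1-\theta)w},\qquad1\le w\le D-1.
\]
Now take $v=(1+\theta)\log w$. Then $u(v)\le Cw^{1-\theta^2}\le c_1w$ for large $w$, and (\ref{down}) gives $\ell(w)\ge cw^{1+\theta/2}$. Thus $\ell(w)\ge F_{1,p}(w)$ for some $p>1$ and large $w$.

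\emph{Step 4: induction.} Suppose that $\ell(w)\ge F_{k,p}(w)$ for large $w$, where $p>1$. Fix $1<p''<p'<p$. Applying (\ref{up}) with $v=F_{k,1/p}(C_1w)$, and then (\ref{rules}), we get
\[
u(w)\le C\exp F_{k,1/p}(C_1w)\le\exp F_{k,1/p'}(w)
\]
for large $w$. We may therefore apply (\ref{down}) with $v=F_{k,p'}(\log(c_1w))$, which gives
\[
\ell(w)\ge c\exp\big(\tfrac12F_{k,p'}(\log(c_1w))\big)\ge F_{k+1,p''}(w)
\]
for large $w$. Both choices of $v$ are allowed, since they tend to infinity with $w$ and are $o(w)$.

By induction, these bounds hold at every level $k$, with exponents $p',p''>1$ that depend on $k$. The second line of (\ref{rules}), applied also to the inverse functions, then shows that for every $k$ and large $w$,
\begin{equation}\label{profile}
F_{k,3}(w)\le\ell(w)\le u(w)\le\exp F_{k,1/3}(w).
\end{equation}

\emph{Step 5: the contribution at $t$.} We have $R_n(t)=h^2\lambda^2\Gamma$, where $\Gamma$ is the contribution to $G(t)$ of the atoms with $S\ge\lambda\rho$. By (\ref{core}), none of these atoms has depth below $-D/2$. So they all lie at distance at least $c_2D$ from $t$, for some $c_2>0$.

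Put $v=F_{k,3}(\log(c_2D))$. By (\ref{profile}), $u(v)\le c_2D$. Hence only atoms of depth greater than $v$ contribute to $\Gamma$, and they do so with bandwidth at least $c_2D$. Therefore $\Gamma\le Ce^{-v}$.

Put $v'=F_{k,1/3}(C_2D)$. If $C_2$ is large, (\ref{profile}) gives $\ell(v')\ge C_2D\ge2\operatorname{diam}(E_{v'}\cup\{t\})$. Also $C_2D\ge\lambda\rho$. Proposition \ref{det}(a) and (\ref{mass}) then give $\Gamma\ge ce^{-2v'}$.

Since $H_n=1/(\lambda^2\Gamma)$, we have shown that
\[
F_{k,3}(\log(c_2D))-C\log D\le\log H_n\le2F_{k,1/3}(C_2D)+C\log D.
\]
By (\ref{rules}), the left side is eventually at least $F_{k,2}(\log D)=\log A_{k+1}(D)$. The right side is eventually at most $F_{k,1/2}(D)=\log B_k(D)$. This proves (\ref{gap}).
\end{proof}

\section{Variance}\label{var}

The kernel that takes the place of $K+L/2$ in (\ref{NSvar}) will be
\[
K_*=K+\tfrac12L*K+\tfrac14L*L*K+\cdots.
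\]
By (\ref{kappa}), the series converges uniformly and in $L^1$.

\begin{proposition}\label{smaller}
For every kernel satisfying the assumptions of Section \ref{prelim},
\[
\int K_*^2<\int(K+L/2)^2.
\]
\end{proposition}

\begin{proof}
Let $\phi(\omega)$ be the Fourier transform of $K$. Then $L/2$ has transform $m=-\omega\phi'/2$, and $K_*$ has transform $\phi/(1-m)$. Being even and unimodal, $K$ is a mixture of uniform densities on intervals $[-V,V]$. Hence
\[
\phi=\E\frac{\sin\omega V}{\omega V},\qquad\phi-2m=\E\cos\omega V.
\]
It follows that
\begin{equation}\label{region}
-\tfrac13\le\phi\le1,\qquad|\phi-2m|\le1,\qquad\phi+m\le1,\qquad\phi+2m\le\tfrac{11}8.
\end{equation}
The first two bounds are immediate. The third is the Cusa--Huygens inequality $3x^{-1}\sin x\le2+\cos x$, which holds for all $x>0$ because $x-3\sin x/(2+\cos x)$ is increasing. The fourth follows from $2x^{-1}\sin x-\cos x\le11/8$. For $x^2\ge9/2$, the left side of this is at most $\sqrt{17}/3<11/8$ by the Cauchy--Schwarz inequality. For $x^2\le9/2$, its alternating Taylor series bounds it by
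\[
1+\frac{x^2}6-\frac{x^4}{40}+\frac{x^6}{1008}\le1+\frac{x^2}6-\frac{x^4}{50}\le\frac{97}{72}<\frac{11}8.
\]

Put
\[
q(\phi)=\frac1{12}+\frac{1-\phi}6+\frac{(1-\phi)^2}4,\qquad\chi(m)=\frac{3-2m}{(1-m)^2}.
\]
The derivative of $\omega\phi^2q(\phi)$ with respect to $\omega$ is $\phi^2q(\phi)-2\phi(1-\phi)^2m$. It integrates to zero, since $\phi=O(1/|\omega|)$. By Plancherel's identity, it suffices to prove that $\int Q>0$, where
\[
Q=(\phi+m)^2-\frac{\phi^2}{(1-m)^2}+\phi^2q(\phi)-2\phi(1-\phi)^2m.
\]
If $\phi=0$, then $Q=m^2\ge0$. Otherwise, the identity $(1-m)^{-2}=1+2m+m^2\chi(m)$ gives $Q=\phi^2\Psi(\phi,m)$, with
\[
\Psi(\phi,m)=q(\phi)+2(1-\phi)m+m^2\phi^{-2}-m^2\chi(m).
\]
We show that $\Psi>0$ on the region (\ref{region}).

Suppose first that $m<0$, and put $j=1-\phi$. Then $|m|\le j/2$, $\chi(m)\le3$ and $j\phi^2\le4/27$. Hence
\[
\Psi\ge q-\tfrac72j|m|+m^2\phi^{-2}\ge q-\tfrac{49}{16}j^2\phi^2\ge\Big(\frac16+\frac1{\sqrt{12}}-\frac{49}{108}\Big)j>0.
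\]

Now let $m\ge0$. Then $\Psi(\phi,m)\ge\Psi(|\phi|,m)$, the function $\Psi(\cdot,m)$ decreases on $(0,1]$, and $|\phi|\le\min(1-m,11/8-2m)$. If $m\le3/8$, then
\[
\Psi\ge\Psi(1-m,m)=\frac1{12}+\frac m6+\frac{m^2}4-\frac{2m^3}{1-m}\ge\frac1{12}+\frac m6-\frac{19}{20}m^2>0.
\]
If $m>3/8$, put $\phi_m=11/8-2m$, so that $0<\phi_m<1-m$. The function $\chi(m)-\phi_m^{-2}$ equals $16/5$ at $m=3/8$, and its derivative $(4-2m)(1-m)^{-3}-4\phi_m^{-3}$ is negative. Also $q(\phi_m)\ge q(5/8)>9/50$. Therefore
\[
\Psi\ge\Psi(\phi_m,m)\ge\tfrac9{50}-\tfrac34m+\tfrac45m^2>0,
\]
because this quadratic has negative discriminant.
\end{proof}

\section{Central limit theorem}\label{clt}

\subsection{An expansion without tail conditions}

\begin{proposition}\label{expand}
Under the assumptions of Section \ref{prelim},
\[
\hat f(t)-f(t)=(1+o_P(1))R_n(t)+h^4\beta(t)+\frac{Z_n}{\sqrt{nh}}+o_P(h^4)+O_P\big(h\sup_J|R_n'|\big),
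\]
where $Z_n\xrightarrow{D}N(0,\sigma_*^2)$ and $\sigma_*^2=f^{3/2}(t)\int K_*^2$.
\end{proposition}

\begin{proof}
Use the coordinate $x=t+bu$, where $b=hf^{-1/2}(t)$. Let $g$, $g_0$, $r$ and $\xi$ be the functions $\hat f$, $f$, $R_n$ and $\bar f-f$ in this coordinate, each divided by $f(t)$. Let $\nu_n$ be the image of $P_n/(bf(t))$. Put $N=\lfloor h^{-1/2}\rfloor$ and $\Phi(w,y)=y^{1/2}K(y^{1/2}w)$.

By Proposition \ref{cons}, $g$ and $g_0$ tend to $1$ uniformly on $[-3N,3N]$. So for $|u|\le2N$,
\[
g(u)=\int_{I(u,2)}\Phi(u-v,g(v))\,\nu_n(dv)+r(u).
\]
The same integral with $g_0$ in place of $g$ equals $g_0(u)+\xi(u)$. Hence the error $e=g-g_0$ satisfies the exact equation
\begin{equation}\label{lin}
e=\xi+r+T_ne,\qquad T_n\zeta(u)=\int_{I(u,2)}\tau_n(u,v)\zeta(v)\,\nu_n(dv),
\end{equation}
where $\tau_n(u,v)=\int_0^1\partial_y\Phi(u-v,g_0(v)+\theta e(v))\,d\theta$.

Note that $\partial_y\Phi(w,1)=L(w)/2$. By Proposition \ref{cons} and (\ref{emp}), there are $\delta_n\to0$ almost surely such that
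\[
|\tau_n(u,v)-\tfrac12L(u-v)|\le\delta_n,\qquad\big|\nu_n(I)-|I|\big|\le\delta_n,
\]
for $|u|\le2N$, $v\in I(u,2)$ and all intervals $I\subset I(u,2)$. Put $T\zeta=\frac12L*\zeta$ and fix $\kappa_1\in(\kappa,1)$. Integration by parts gives, for large $n$ and every $C^1$ function $\zeta$,
\begin{align}
\int_{I(u,2)}|\tau_n(u,v)|\,\nu_n(dv)&\le\kappa+C\delta_n\le\kappa_1,\label{contr}\\
|(T_n-T)\zeta(u)|&\le C\delta_n\Big(\sup_{I(u,2)}|\zeta|+\int_{I(u,2)}|\zeta'|\Big).\label{close}
\end{align}
In particular $|T_n^j\zeta(0)|\le\kappa_1^j\sup_{|u|\le2j}|\zeta(u)|$ for $j\le N$. Since $\kappa_1^N=o(h^4)$, iteration of (\ref{lin}) yields
\begin{equation}\label{neu}
e(0)=\sum_{j<N}T_n^j(r+\E\xi+\zeta_n)(0)+o(h^4),\qquad\zeta_n=\xi-\E\xi.
\end{equation}

We treat the three terms in turn. Because $T1=0$, (\ref{contr}) and (\ref{close}) give $\sum_{j<N}T_n^j1(0)=1+o(1)$. Moreover $|r(u)-r(0)|\le Ch|u|\sup_J|R_n'|$. So $r$ contributes
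\[
(1+o(1))r(0)+O\big(h\sup_J|R_n'|\big)
\]
to (\ref{neu}). By (\ref{local}), $\E\xi=h^4\beta(t)/f(t)+o(h^4)$ uniformly for $|u|\le2N$. So $\E\xi$ contributes $h^4\beta(t)/f(t)+o(h^4)$.

For the random term, put $\|\zeta\|_j=\sup_{|u|\le2j}|\zeta(u)|+\int_{-2j}^{2j}|\zeta'|$. The variables $\zeta_n(u)$ and $\zeta_n'(u)$ are centered sums of independent terms and have variance $O(1/(nh))$, uniformly for $|u|\le2N$. Hence $\E\|\zeta_n\|_j\le C(1+j)(nh)^{-1/2}$. We also have $\|T\zeta\|_j\le\kappa\|\zeta\|_{j+1}$ and
\[
T_n^j-T^j=\sum_{i<j}T_n^i(T_n-T)T^{j-1-i}.
\]
Together with (\ref{contr}) and (\ref{close}), these give
\[
\sum_{j<N}|(T_n^j-T^j)\zeta_n(0)|\le C\delta_n\sum_{j<N}j\kappa_1^{j-1}\|\zeta_n\|_j=o_P\big((nh)^{-1/2}\big).
\]
Finally,
\[
f(t)\sum_{j<N}T^j\zeta_n(0)=\frac1{nb}\sum_{i=1}^n\Big[W_n\Big(\frac{X_i-t}b\Big)-\E W_n\Big(\frac{X_i-t}b\Big)\Big],
\]
where $W_n(v)=\sum_{j<N}T^j[\Phi(\cdot-v,g_0(v))](0)$ for $|v|\le2N$, and $W_n(v)=0$ otherwise. These functions are deterministic, satisfy $|W_n(v)|\le C\kappa^{|v|/2}$, and converge pointwise to $K_*$. By dominated convergence, $nh$ times the variance of the last display tends to $\sigma_*^2$. After multiplication by $\sqrt{nh}$, its summands are uniformly $O((nh)^{-1/2})$. Lindeberg's theorem completes the proof.
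\end{proof}

\subsection{Central limit theorems for the self-consistent estimator}

\begin{theorem}\label{thmP}
Assume (P), and let $h=c_0n^{-1/9}$ with $c_0>0$. Then every measurable solution of (\ref{self}) satisfies
\[
\sqrt{nh}\,[\hat f(t)-f(t)]\xrightarrow{D}N\big(c_0^{9/2}\beta(t),\,\sigma_*^2\big),
\qquad\sigma_*^2<f^{3/2}(t)\int(K+L/2)^2.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{power}, both terms involving $R_n$ in Proposition \ref{expand} are $o_P(h^4)$. Also $\sqrt{nh}\,h^4=c_0^{9/2}$. The inequality is Proposition \ref{smaller}.
\end{proof}

The limiting mean is that of Theorem 5.1 in \cite{NS}. Where both theorems apply, the self-consistent estimator therefore has the smaller asymptotic mean squared error, for the same $K$ and $h$.

For the next theorem, recall that a \emph{logarithmico-exponential function} is one built from the variable and real constants by finitely many arithmetic operations, logarithms and exponentials.

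\begin{theorem}\label{thmE}
Assume (E), $h\to0$ and $nh^4\ge1$. Then every measurable solution of (\ref{self}) satisfies
\[
\hat f(t)-f(t)=(1+o_P(1))\frac{h^2}{H_n}+\frac{Z_n}{\sqrt{nh}},\qquad Z_n\xrightarrow{D}N(0,\sigma_*^2),
\]
where almost surely, for every $k$ and all large $n$,
\[
A_k(\log(1/h))\le H_n\le B_k(\log(1/h)).
\]
For every positive logarithmico-exponential function $F$, the ratio $H_n/F(\log(1/h))$ tends almost surely to $0$ or to $\infty$.
\end{theorem}

\begin{proof}
Combine Propositions \ref{half} and \ref{expand}. By (\ref{univ}), the remaining terms of the expansion are $O_P(h^3)$. This is $o_P(h^2/H_n)$, because $H_n\le\exp\sqrt{\log(1/h)}$.

For the last claim we use a theorem of Hardy \cite{Ha}; see also \cite{Ro}. It states that $F$ is eventually monotone and that, if $F\to\infty$, then $\log_iF(x)\sim\log_jx$ for some integers $i,j$. We may take $i,j\ge2$. The claim is clear if $F$ is bounded. If $i\le j$, then eventually $F\le F_{i,3/2}=o(A_i)$. If $i>j$, then eventually $F\ge\exp\circ F_{i-1,3/4}$, so $B_{i-1}=o(F)$.
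\end{proof}

\section{Rates and examples}\label{rates}

Under (E), the gain over the classical rate $n^{-2/5}$ lies between the same two chains of functions.

\begin{theorem}\label{best}
Assume (E) and fix $k\ge1$. If $h=n^{-1/5}[A_k(\log n)]^2$, then
\[
\hat f(t)-f(t)=O_P\Big(\frac{n^{-2/5}}{A_k(\log n)}\Big).
\]
On the other hand, for every sequence $h\to0$ with $nh^4\ge1$,
\[
\liminf_{n\to\infty}\mathbb P\Big(\hat f(t)-f(t)\ge\frac{n^{-2/5}}{B_k(\log n)}\Big)\ge\frac12.
\]
\end{theorem}

\begin{proof}
In the first case $(nh)^{-1/2}=n^{-2/5}/A_k(\log n)$ and $\log(1/h)\sim\frac15\log n$. By (\ref{rules}),
\[
A_k(x)^5\le F_{k,10}(x)\le A_{k+1}(x/6)
\]
for large $x$. So eventually $H_n\ge A_k(\log n)^5$, that is, $h^2/H_n\le(nh)^{-1/2}$. Apply Theorem \ref{thmE}.

For the second claim fix $\varepsilon\in(0,1/2)$, and note that eventually $H_n\le B_k(\log n)$. On $\{Z_n\ge\varepsilon\}$, outside an event whose probability tends to zero,
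\[
\hat f(t)-f(t)\ge\varepsilon\Big(\frac{h^2}{H_n}\Big)^{1/5}\Big(\frac1{\sqrt{nh}}\Big)^{4/5}\ge\frac{\varepsilon\,n^{-2/5}}{B_k(\log n)^{1/5}}.
\]
The right side eventually exceeds $n^{-2/5}/B_k(\log n)$. Let $\varepsilon\to0$.
\end{proof}

Condition (E) holds for the normal density, all finite normal mixtures and the logistic density. For normal data, self-consistency improves the bias $(h/\log h)^2$ of \cite{TS} by more than any power of $\log(1/h)$, but by less than any power of $h$. It does not replace clipping for these densities.

Condition (P) holds for all beta densities, the Cauchy density, and Pareto densities with shape parameter below $3$. At a finite end with exponent $a>1$, the self-consistent estimator does better than the ideal estimator (\ref{ideal}). In (\ref{ideal}), the observations whose distance from that end lies between $\varepsilon h^{2/a}$ and $2\varepsilon h^{2/a}$ have bandwidths of order one, and they reach $t$ if $\varepsilon$ is small. They add a bias of order $h^{2+2/a}$, which is much larger than $h^4$. In (\ref{self}), by the proof of Proposition \ref{power}, they eventually contribute nothing at $t$.

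\end{document}
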